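# Finite Sample Analysis of Mean-Volatility Policy Search for All Risk Preferences at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-volatility objective trades the expected return against the variance of the per-step reward through a parameter λ, which users can rarely choose before seeing their options. For one fixed λ, Eldowa, Bisi and Restelli (2022) showed that an actor-critic algorithm reaches squared gradient norm $\epsilon+\mathcal O(\xi_{appr})$ with $\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ samples, where $\xi_{appr}$ is the critic's approximation error. Variance-reduced methods lower the exponent to $3/2$ for a single objective, which gives $\tilde{\mathcal O}(\epsilon^{-2})$ when repeated over a grid of values of λ. We show that one run with $\mathcal O(\epsilon^{-3/2}\log\epsilon^{-1})$ samples yields ε-stationary policies for all values of λ simultaneously. It also yields, for every volatility budget met by the initial policy, a feasible policy that is ε-stationary for the constrained problem. The bound involves no approximation error, no ergodicity assumption and no dimension. We prove a lower bound for this joint task that matches it, logarithm included. Finally, we show that $\mathcal O(\epsilon^{-7/4}\log\epsilon^{-1})$ samples suffice to serve every smooth function of mean and volatility, even one chosen after the data are collected.

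## 1 INTRODUCTION

In applications such as trading, a policy is judged by the fluctuations of its rewards as well as by their mean. The mean-volatility objective of Bisi et al. (2020) captures this by subtracting λ times the variance of the per-step reward from the expected return.

The main theorem of Eldowa et al. (2022, Theorem 2) bounds the cost of optimizing this objective. Assuming smooth policies, uniform ergodicity and a linear critic, it guarantees $\mathbb E\|\nabla\eta_\lambda\|^2\le\epsilon+\mathcal O(\xi_{appr})$ after $\mathcal O(\epsilon^{-2}\log\epsilon^{-1})$ samples, for a value of λ fixed in advance.

A decision maker usually wants to compare many trade-offs. She may also prefer to state a cap on volatility, or a criterion such as the Sharpe ratio. Training separately for each choice multiplies the number of samples. How much of this extra cost is necessary? Can the data be collected before the criterion is known?

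We make three contributions.

(i) We give an algorithm that serves all risk-aversion levels and all volatility budgets with $\mathcal O(\epsilon^{-3/2}\log\epsilon^{-1})$ samples in total (Theorem 1). It needs only a subset of the assumptions of Eldowa et al. (2022). It uses no critic, so the term $\xi_{appr}$ disappears.

(ii) We show that this rate is minimax optimal for that task, in both accuracy and confidence (Theorem 2).

(iii) We serve the infinite-dimensional class of all smooth criteria with $\mathcal O(\epsilon^{-7/4}\log\epsilon^{-1})$ samples (Theorem 3). This is still below the earlier bound for a single λ.

## 2 RELATED WORKS

All rates below are stated for the squared gradient norm. Bisi et al. (2020) and S. Zhang et al. (2021) optimized the mean-volatility without sample complexity bounds, which Eldowa et al. (2022) then supplied.

In the risk-neutral case, recursive variance reduction (Fang et al., 2018) gives $\mathcal O(\epsilon^{-3/2})$ when the importance weights have bounded variance (Xu et al., 2020). Paczolay et al. (2026) removed that condition. They also proved a matching lower bound in a black-box model, which does not cover learners that observe states and actions. For smooth functions of the occupancy measure, including the mean-volatility, J. Zhang et al. (2021) and Barakat et al. (2023) obtained $\tilde{\mathcal O}(\epsilon^{-3/2})$ in finite MDPs with softmax policies.

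The exponent $3/2$ for one objective is therefore not ours. These results treat one objective per run, and running them on a $\sqrt\epsilon$-grid of risk-aversion levels costs $\tilde{\mathcal O}(\epsilon^{-2})$. We know of no better bound for the simultaneous problem.

Parisi et al. (2014) follow a Pareto frontier by policy gradient, without finite sample bounds. Lapucci et al. (2024) and Cristofari et al. (2025) bound the iterations needed to produce sets of Pareto-stationary points from exact derivatives. Lu and Yi (2026) obtain approximate KKT policies at rate $\tilde{\mathcal O}(\epsilon^{-3/2})$ for fixed chance constraints, under additional assumptions. Reward-free exploration (Jin et al., 2020) also collects data before the objective is known, at a cost that grows with the number of states.

Several of our tools are borrowed:

- The random horizon comes from K. Zhang et al. (2020). Controlling importance weights through short steps comes from J. Zhang et al. (2021) and Barakat et al. (2023).
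- The dyadic estimator adapts the tree-based variance reduction of Asi et al. (2021) and Arora et al. (2023).
- The common ascent direction is that of Fliege and Svaiter (2000). Amortizing progress over slowly changing objectives appears in Hazan et al. (2017).
- Pruning on a grid of objective values follows Papadimitriou and Yannakakis (2000). Our counting lemma is in the spirit of the cap argument of Dudley (1974).
- The logarithm in our lower bound is the familiar cost of learning many noisy bits (Feige et al., 1994).

## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

Let $\langle\mathcal S,\mathcal A,P,R,\gamma,\mu_0\rangle$ be an MDP on measurable spaces with $\gamma\in(0,1)$, and let $\pi_\theta$, $\theta\in\mathbb R^d$, be a policy class. A sample is one transition. As in Eldowa et al. (2022), the learner may restart from $\mu_0$ at any time. Norms are Euclidean for vectors and Frobenius for matrices. Define

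$$\Phi(\theta)=(J(\theta),M(\theta)):=(1-\gamma)\,\mathbb E_{\pi_\theta}\sum_{t\ge0}\gamma^t f(s_t,a_t),\qquad f:=(R,R^2).$$

The volatility is $\nu^2=M-J^2$, and the mean-volatility is $\eta_\lambda=J-\lambda\nu^2$. We measure rewards in units of $R_{\max}$, which only rescales λ and ε. To put all risk-aversion levels on one scale, let

$$F_\alpha:=(1-\alpha)J-\alpha\nu^2,\quad\alpha\in[0,1],\qquad\text{so that}\qquad\eta_\lambda=(1+\lambda)F_{\lambda/(1+\lambda)}.$$

**Definition 1.** Given an initial parameter $\theta_0$, an *ε-frontier* consists of two maps, $\alpha\mapsto\theta^P_\alpha$ and $c\mapsto(\theta^B_c,\alpha_c)\in\mathbb R^d\times[0,1]$, with the following properties.

**(P)** For every $\alpha\in[0,1]$, $\ \|\nabla F_\alpha(\theta^P_\alpha)\|^2\le\epsilon$.

**(B)** For every $c\in[\nu^2(\theta_0),1]$,

$$\nu^2(\theta^B_c)\le c,\qquad\|\nabla F_{\alpha_c}(\theta^B_c)\|^2\le\epsilon,\qquad\alpha_c\big(c-\nu^2(\theta^B_c)\big)\le\sqrt\epsilon.$$

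Property (P) covers all penalties. Property (B) covers all budgets: it states the approximate Fritz John conditions for maximizing $J$ subject to $\nu^2\le c$, with exact feasibility.

### 3.2 General Assumptions

**Assumption 1.** For all $(s,a)$:

(i) $|R(s,a)|\le1$;

(ii) the density $\pi_\theta(a|s)$ is positive and differentiable in θ;

(iii) the score $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$ has norm at most $C_\psi$;

(iv) the score is $L_\psi$-Lipschitz in θ.

These are parts (i)–(iv) of Assumption 1 in Eldowa et al. (2022). We do not use their assumptions on features or ergodicity.

Fix an accuracy $\epsilon\in(0,1]$ and a failure probability $\beta\in(0,1)$, and set

$$C:=\max\{1,C_\psi,\sqrt{L_\psi}\},\qquad\Lambda:=\frac{60C}{1-\gamma}.$$

Let $n$ be the smallest power of two with $n\ge16\Lambda/\sqrt\epsilon$, so that $n\ge1024$. Put $h:=1/n$ and $\ell:=\log(n^9/\beta)$.

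The algorithms and their analysis use the coordinates $x=\Lambda\theta$. We write $\pi_x$, $\Phi(x)$ and so on, and note that $\nabla_\theta=\Lambda\nabla_x$. A gradient of norm at most $16h$ in $x$ thus has squared norm at most ε in θ.

### 3.3 Monte-Carlo Estimation of the Two Moments

A *rollout at* $\bar x$ draws an independent horizon $T$ with $\mathbb P(T\ge t)=\gamma^{t/2}$. It then runs $\pi_{\bar x}$ from $\mu_0$ for steps $0,\dots,T$. It defines

$$X(x):=(1-\gamma)\sum_{t=0}^T\gamma^{t/2}\,W_t(x)\,f(s_t,a_t),\qquad W_t(x):=\prod_{i=0}^t\frac{\pi_x(a_i|s_i)}{\pi_{\bar x}(a_i|s_i)}.$$

The pair $Z:=(X,\nabla X)$ estimates $z:=(\Phi,\nabla\Phi)$, where Jacobians are $2\times d$ matrices. Let Π be the Euclidean projection onto $[-1,1]\times[0,1]\times\{G:\|G\|\le1\}$. This convex set contains every $z(x)$, by Lemma 4.

Both algorithms work in *rounds*. A round with center $\bar x$ grows a tree with layers $0,\dots,n$, and may be stopped early. The root sits at $\bar x$. Every other node $v$ sits at a point $x_v$ at distance $h$ from its parent.

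Let $m_0:=n$. For $1\le j<n$, let $m_j$ be the largest power of two dividing $j$. Once layer $j<n$ is fixed, we draw

$$b_j:=\big\lceil2^{13}\,\ell\,m_j^{3/2}n^{1/2}\big\rceil$$

fresh rollouts at $\bar x$ and let $\bar Z_j$ be the average of their functions $Z$. We then set

$$\hat z_{\rm root}:=\Pi\,\bar Z_0(\bar x),\qquad\hat z_v:=\Pi\big[\hat z_{v^-}+\bar Z_j(x_v)-\bar Z_j(x_{v^-})\big],\tag{1}$$

where $v$ lies in layer $j\ge1$ and $v^-$ is its ancestor in layer $j-m_j$.

All nodes of a layer share one batch. The same batch serves the expected return, the second moment and both gradients. Writing $\hat z=(\hat J,\hat M,\hat G)$, we define

$$\hat\nu^2:=\hat M-\hat J^2,\qquad\hat g_\alpha:=\hat G^\top w_\alpha(\hat J),\qquad w_\alpha(y):=(1-\alpha+2\alpha y,\,-\alpha).$$

### 3.4 The Sweep Algorithm

The first algorithm moves a single iterate while slowly raising the penalty (mode P) or the budget (mode B). Its trees are paths.

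**Algorithm 1: Mean-Volatility Sweep**

Set $x=\Lambda\theta_0$. For each stage $k=0,\dots,n$:

1. Open a new round centered at $x$.
2. Compute $\hat z$ at the current node by (1).
3. In mode P, set $I=\{kh\}$. In mode B, set $I=\{0\}$ if $\hat\nu^2\le(k-6)h$, and $I=[0,1]$ otherwise.
4. Choose $\hat\alpha\in I$ minimizing $\|\hat g_\alpha\|$, and write $\hat g=\hat g_{\hat\alpha}$.
5. If $\|\hat g\|\le9h$, record $(x_k,\hat\alpha_k)=(x,\hat\alpha)$ and end the stage.
6. Otherwise, move to the child $x\leftarrow x+h\hat g/\|\hat g\|$. Go to step 1 if this child is in layer $n$, and to step 2 if not.

A run that tries to open more than $5n+1$ rounds is aborted and returns $\theta_0$ everywhere.

We run each mode once. From mode P we take $\theta^P_\alpha=x_k/\Lambda$, where $kh$ is the grid point nearest to α. From mode B we take $(\theta^B_c,\alpha_c)=(x_k/\Lambda,\hat\alpha_k)$ with $k=\lfloor c/h\rfloor$.

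### 3.5 The Criterion-Free Algorithm

Let $\mathcal U$ be the set of differentiable $U:\mathbb R^2\to\mathbb R$ such that $\|\nabla U\|\le1$ and $\nabla U$ is 1-Lipschitz. Any function of $(J,\nu^2)$ that is $C^2$ near $[-1,1]\times[0,1]$ equals a constant multiple of $U\circ\Phi$ for some $U\in\mathcal U$. To see this, substitute $\nu^2=M-J^2$ and apply a smooth cutoff. Examples are $\eta_\lambda$, smooth nonlinear volatility penalties, and the regularized Sharpe ratio $J/\sqrt{\nu^2+c_0}$ with $c_0>0$.

Call $q\in\mathbb R^2$ *exposed* with respect to a finite set $\mathcal L\subset\mathbb R^2$ if some $w$ with $\|w\|\le1$ satisfies

$$\langle w,p-q\rangle\le\tfrac12\|p-q\|^2-h\qquad\text{for all }p\in\mathcal L.\tag{2}$$

Testing this is a convex feasibility problem in two variables.

A *branching round* gives each node $v$ a label $q_v\in\mathbb R^2$, and is built as follows.

- The label of the root is its estimate $(\hat J,\hat M)$.
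- For each node $v$ in a layer $j<n$, choose $\min\{2,d\}$ orthonormal vectors $u_i$ whose span contains the rows of $\hat G_v$. Create children at $x_v\pm hu_i$, with labels $q_v\pm h\hat G_vu_i$.
- Divide the plane into squares of side $h^2$. Form layer $j+1$ by keeping one child from each square that contains a child's label.

**Algorithm 2: Criterion-Free Search**

1. Run a branching round centered at $\Lambda\theta_0$, and let $\mathcal L$ consist of its root label.
2. While some layer-$n$ node $v$ of a completed round has an exposed label, add $q_v$ to $\mathcal L$ and run a branching round centered at $x_v$.
3. Store $(x_v,q_v,\hat G_v)$ for all nodes in layers $0,\dots,n-1$ of all rounds.

When a criterion $U$ is presented, we return $\theta_U=x_v/\Lambda$ for the stored node that minimizes $\|\hat G_v^\top\nabla U(q_v)\|$. This takes no further samples.

## 4 MAIN RESULTS

We first state the guarantee for the sweep and the matching lower bound, and then turn to general criteria. The proofs are in Appendix A. In the displayed bounds, $\mathcal O(\cdot)$ hides only numerical constants.

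### 4.1 Mean-Volatility Sweep Analysis

**Theorem 1 (Frontier Bound).** *Under Assumption 1, Algorithm 1 returns an ε-frontier with probability at least $1-\beta$. It executes $\mathcal O(\Lambda/\sqrt\epsilon)$ distinct policies, and its expected number of samples is*

$$\mathcal O\left(\frac{C^3}{(1-\gamma)^4}\,\epsilon^{-3/2}\log\frac{\Lambda}{\epsilon\beta}\right).$$

In the criterion used by Eldowa et al. (2022), this reads as follows.

**Corollary 1.1.** *Under Assumption 1, for any $\bar\lambda\ge0$, one run of Algorithm 1 with suitable inputs returns parameters $(\theta_\lambda)_{\lambda\ge0}$ such that*

$$\mathbb E\Big[\sup_{0\le\lambda\le\bar\lambda}\|\nabla\eta_\lambda(\theta_\lambda)\|^2\Big]\le\epsilon.$$

*Its expected number of samples is*

$$\mathcal O\left(\frac{C^3(1+\bar\lambda)^3}{(1-\gamma)^4}\,\epsilon^{-3/2}\log\frac{\Lambda(1+\bar\lambda)}{\epsilon}\right).$$

Compared with their Theorem 2, the exponent falls from $2$ to $3/2$, the error floor is gone, and the expectation contains a supremum over λ.

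The saving over a grid comes from amortization. A single stage may need order $n$ rounds. However, passing from one stage to the next changes the objective by only $\mathcal O(1/n)$, so all stages together also need only order $n$ rounds. The argument does not require stationary points to vary continuously with λ.

### 4.2 A Matching Lower Bound

**Theorem 2 (Lower Bound).** *Let $\gamma\in(0,1)$ and $\beta\in(0,1/4]$, and suppose that $K:=\lfloor\gamma/(80000\sqrt\epsilon)\rfloor\ge4$. There are a policy class with $d=1$ and a family of three-state MDPs, differing only in $P$ and satisfying Assumption 1 with $C_\psi=L_\psi=1$, for which the following holds.*

*Consider any algorithm that, given $\theta_0=0$, achieves (B) with probability at least $1-\beta$ on every MDP of the family. On one of these MDPs, its expected number of samples is at least*

$$K^3\log(K/\beta).$$

*This holds even if the algorithm knows the family and can sample from any state-action pair.*

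For fixed γ and $C$, and small ε, the minimax sample complexity of an ε-frontier is therefore $\Theta\big(\epsilon^{-3/2}\log\frac1{\epsilon\beta}\big)$. The hard MDPs mix in one step and admit an exact critic with three features, so ergodicity and realizability would not improve the rate. The lower bound relies on (B), and we do not claim it for (P) alone.

### 4.3 Criterion-Free Analysis

**Theorem 3 (Bound for All Smooth Criteria).** *Under Assumption 1, with probability at least $1-\beta$, Algorithm 2 satisfies*

$$\sup_{U\in\mathcal U}\big\|\nabla_\theta(U\circ\Phi)(\theta_U)\big\|^2\le\epsilon.$$

*It stores a number of nodes polynomial in $n$, and its expected number of samples is*

$$\mathcal O\left(\frac{C^{7/2}}{(1-\gamma)^{9/2}}\,\epsilon^{-7/4}\log\frac{\Lambda}{\epsilon\beta}\right).$$

The class $\mathcal U$ has no $\sqrt\epsilon$-net of polynomial size, so we avoid enumerating criteria. Instead, we show that any criterion not yet served exposes a label. A planar area argument then shows that only $\mathcal O(n^{3/2})$ exposed labels can ever be added.

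## 5 CONCLUSIONS

All penalties and all budgets of the mean-volatility problem can be handled together at the best rate known for one risk-neutral objective, up to one logarithm. For this joint task, both the rate and the logarithm are necessary. A further factor $\epsilon^{-1/4}$ suffices for every smooth criterion.

We have not determined whether that factor is needed, or the optimal dependence on $1-\gamma$. Our numerical constants are conservative, and we have not tested the algorithms empirically.

## A Proofs of the Main Results

### A.1 Auxiliary Lemmas

**Lemma 1** (Pinelis, 1994, Theorem 3.5). *Let $Y_1,\dots,Y_b$ be independent centered vectors in a Euclidean space, with $\|Y_i\|\le B$. Then $\|b^{-1}\sum_iY_i\|\le B\sqrt{2\ell/b}$ with probability at least $1-2e^{-\ell}$.*

**Lemma 2** (Kaufmann et al., 2016, Lemma 1). *Let $(Q_a)$ and $(Q'_a)$ be finite-armed bandit models in which $Q_a$ and $Q'_a$ are mutually absolutely continuous for each $a$. Suppose that an algorithm stops almost surely, having pulled arm $a$ a total of $N_a$ times. For every event $E$ determined when it stops,*

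$$\sum_a\mathbb E_Q[N_a]\,\mathrm{KL}(Q_a\|Q'_a)\ge\mathrm{kl}\big(\mathbb P_Q(E),\mathbb P_{Q'}(E)\big).$$

Here kl is the binary relative entropy. It satisfies $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$.

**Lemma 3.** *Let $p_1,\dots,p_N\in\mathbb R^2$ have norm at most 3. Suppose that each $p_i$ with $i\ge2$ is exposed with respect to $\{p_1,\dots,p_{i-1}\}$. Then $N\le12000\,h^{-3/2}$.*

*Proof.* Define

$$\rho_i(y):=\min_{j\le i}\|y-p_j\|,\qquad\Psi_i:=\int_{\|y\|\le4}\rho_i(y)\,dy.$$

Then $0\le\rho_i\le\rho_{i-1}$ everywhere, and $\Psi_1\le7\cdot16\pi<352$. We show that each new point lowers Ψ by at least $h^{3/2}/32$.

Fix $i\ge2$, let $w$ satisfy (2) for $q=p_i$, and put $r:=\|w\|+\sqrt h$. Consider the tube

$$\mathcal T:=\big\{p_i+tw+\zeta:\ t\in[\tfrac14,\tfrac12],\ \|\zeta\|\le\sqrt h/4\big\}.$$

It lies in the disc of radius 4, and its area is $\sqrt h\|w\|/8+\pi h/16\ge r\sqrt h/8$.

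Take $y=p_i+tw+\zeta\in\mathcal T$ and $j<i$, and write $u=p_j-p_i$. By (2),

$$\begin{aligned}\|y-p_j\|^2-\|y-p_i\|^2&=\|u\|^2-2t\langle w,u\rangle-2\langle\zeta,u\rangle\\&\ge(1-t)\|u\|^2+2th-2\langle\zeta,u\rangle\\&\ge\frac h2-2\|\zeta\|^2\ \ge\ \frac h4.\end{aligned}$$

The second inequality uses $\frac12\|u\|^2-2\langle\zeta,u\rangle\ge-2\|\zeta\|^2$.

Let $a:=\|y-p_i\|$, so that $2a\le\|w\|+\sqrt h/2$. Then

$$\rho_{i-1}(y)-\rho_i(y)\ge\sqrt{a^2+h/4}-a\ge\frac{h/4}{2a+\sqrt h/2}\ge\frac h{4r}.$$

Integrating over $\mathcal T$ gives $\Psi_{i-1}-\Psi_i\ge h^{3/2}/32$. Hence $N\le1+352\cdot32\,h^{-3/2}\le12000\,h^{-3/2}$. □

### A.2 Analysing the Estimation of the Two Moments

**Lemma 4.** *On the open ball of radius 2 around $\bar x$, every rollout at $\bar x$ satisfies $\|\nabla X\|\le1$, and $\nabla X$ is 1-Lipschitz. Moreover, $\|Z(\bar x)\|\le3$, and $\mathbb EZ(x)=z(x)$ on that ball. Consequently, $\|\nabla\Phi\|\le1$ and $\nabla\Phi$ is 1-Lipschitz on $\mathbb R^d$.*

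*Proof.* Put $\kappa:=1/60$ and $y_t:=(1-\gamma)(t+1)$. In the coordinates $x$, the score is bounded by $\kappa(1-\gamma)$ and is $\kappa^2(1-\gamma)^2$-Lipschitz. Thus $\nabla\log W_t$ is bounded by $\kappa y_t$ and is $\kappa^2y_t^2$-Lipschitz.

Since $W_t(\bar x)=1$, we have $W_t\le e^{2\kappa y_t}\le e^{y_t/4}$ on the ball. It follows that $\nabla W_t=W_t\nabla\log W_t$ is bounded there by $\kappa y_te^{y_t/4}$, with Lipschitz constant at most $2\kappa^2y_t^2e^{y_t/4}$.

We also have $\|f\|\le\sqrt2$ and the elementary bounds

$$\gamma^{t/2}\le\sqrt e\,e^{-y_t/2},\qquad y_te^{-y_t/8}\le3,\qquad y_t^2e^{-y_t/8}\le35,\qquad(1-\gamma)\sum_{t\ge0}e^{-y_t/8}\le8.$$

Together they give

$$\|\nabla X\|\le\sqrt{2e}\,\kappa\cdot3\cdot8<1,\qquad\mathrm{Lip}(\nabla X)\le2\sqrt{2e}\,\kappa^2\cdot35\cdot8<1.$$

At the center, $\|X(\bar x)\|\le\sqrt2(1-\gamma)/(1-\sqrt\gamma)\le2\sqrt2$. Hence $\|Z(\bar x)\|\le3$.

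Independence of $T$ and a change of measure give

$$\mathbb E\big[\mathbf 1\{T\ge t\}\gamma^{t/2}W_t(x)f(s_t,a_t)\big]=\gamma^t\,\mathbb E_{\pi_x}f(s_t,a_t).$$

The terms have summable deterministic bounds, so $\mathbb EX=\Phi$. Bounded convergence then gives $\mathbb E\nabla X=\nabla\Phi$. The last claim follows because $\bar x$ is arbitrary. □

Let $\mathcal E$ be the event that $\|\hat z_v-z(x_v)\|\le h$ at every node where (1) is computed.

**Proposition 1.** *A round uses $\mathcal O(n^2\ell/(1-\gamma))$ samples in expectation. If an algorithm always computes (1) at no more than $n^9/2$ nodes, then $\mathbb P(\mathcal E)\ge1-\beta$.*

*Proof.* Each power of two $m\le n$ occurs at most $n/m$ times among the $m_j$. Summing over these powers,

$$\sum_{j<n}b_j\le n+2^{13}\ell\,n^2\sum_m\sqrt{m/n}=\mathcal O(n^2\ell).$$

A rollout has expected length $1/(1-\sqrt\gamma)\le2/(1-\gamma)$. This proves the first claim.

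For the second claim, condition on everything that precedes the batch of layer $j$. This fixes the nodes of the layer and their ancestors. At a node $v$, (1) averages $b_j$ independent copies of $Z(x_v)-Z(x_{v^-})$, or of $Z(\bar x)$ if $v$ is the root.

By Lemma 4, these copies are unbiased and have norm at most $4m_jh$. For the root, this uses $m_0h=1$. Apply Lemma 1 with $B=8m_jh$. With probability at least $1-2e^{-\ell}$, the error of the average is at most

$$8m_jh\sqrt{2\ell/b_j}\le\frac h8\Big(\frac{m_j}n\Big)^{1/4}.$$

The expected number of nodes at which this fails is at most $n^9e^{-\ell}=\beta$.

Suppose that it fails nowhere. The projection Π does not increase the distance to $z(x_v)$. So the error at $v$ is at most the sum of these bounds along the chain $v,v^-,(v^-)^-,\dots$, which ends at the root. Each move along the chain deletes the lowest binary one of the layer index, so the values $m_j$ on the chain are distinct. The error is therefore at most $\frac h8\sum_{i\ge0}2^{-i/4}<h$. □

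### A.3 Smoothness Proofs

**Lemma 5.** *For $\alpha,\alpha'\in[0,1]$, the following hold in the coordinates $x$.*

*(i) $|F_\alpha|\le1$, $\|\nabla F_\alpha\|\le\sqrt5$, and $\nabla F_\alpha$ is 5-Lipschitz.*

*(ii) $|F_\alpha-F_{\alpha'}|\le2|\alpha-\alpha'|$ and $\|\nabla F_\alpha-\nabla F_{\alpha'}\|\le4|\alpha-\alpha'|$.*

*(iii) On $\mathcal E$, every estimate satisfies $\|\hat g_\alpha-\nabla F_\alpha\|\le5h$ and $|\hat\nu^2-\nu^2|\le3h$.*

*Proof.* We have $|J|\le1$, $0\le\nu^2\le1$ and $\nabla F_\alpha=\nabla\Phi^\top w_\alpha(J)$. On $[-1,1]$, the map $w_\alpha$ is bounded by $\sqrt5$ and is 2-Lipschitz. So for $\|G\|\le1$ and $y,y'\in[-1,1]$,

$$\|G'^\top w_\alpha(y')-G^\top w_\alpha(y)\|\le\sqrt5\,\|G'-G\|+2|y'-y|.$$

With Lemma 4, this gives (i) and the first part of (iii). The second part follows from $|\hat J^2-J^2|\le2|\hat J-J|$. For (ii), use $F_\alpha-F_{\alpha'}=(\alpha'-\alpha)(J+\nu^2)$ and $1+\sqrt5\le4$. □

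### A.4 Proof of the Frontier Bound

**Proposition 2.** *On $\mathcal E$, every move in step 6 of Algorithm 1 increases $F_\alpha$ by at least $h^2$, for all $\alpha\in I$. Every recorded pair satisfies $\|\nabla F_{\hat\alpha_k}(x_k)\|\le14h$.*

*Proof.* The map $\alpha\mapsto\hat g_\alpha$ is affine, so $\hat g$ is the point of least norm in the convex set $\{\hat g_\alpha:\alpha\in I\}$. Hence $\langle\hat g_\alpha,\hat g\rangle\ge\|\hat g\|^2$ for all $\alpha\in I$. A move requires $\|\hat g\|>9h$, and then Lemma 5 gives

$$F_\alpha\Big(x+h\frac{\hat g}{\|\hat g\|}\Big)-F_\alpha(x)\ge h\big(\|\hat g\|-5h\big)-\tfrac52h^2\ge h^2.$$

At a recorded pair, the true gradient has norm at most $9h+5h$. □

*Proof of Theorem 1.* The two runs together open at most $10n+2$ rounds. Each round executes one policy and estimates at most $n$ nodes. By Proposition 1, the expected number of samples is $\mathcal O(n^3\ell/(1-\gamma))$, which is the stated bound, and $\mathbb P(\mathcal E)\ge1-\beta$. We work on $\mathcal E$ from now on.

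*Neither run aborts.* A run that has made $S$ moves has tried to open at most $n+1+S/n$ rounds. It thus suffices to show that $S\le4n^2$ at all times.

In mode P, follow the quantity $F_{kh}(x)$, where $k$ is the current stage. It stays in $[-1,1]$ and rises by at least $h^2$ at each move. It falls by at most $2h$ at each of the at most $n$ changes of stage. Therefore $Sh^2\le2+2nh=4$.

In mode B, the set $I$ always contains 0. Each move then raises $F_0=J$ by at least $h^2$, so $Sh^2\le2$.

*Property (P).* If $|\alpha-kh|\le h/2$, Proposition 2 and Lemma 5(ii) give $\|\nabla F_\alpha(x_k)\|\le16h$.

*Property (B).* We claim that, throughout stage $k$ of mode B,

$$\nu^2(x)\le\max\{kh,\ \nu^2(\theta_0)\}.$$

This holds initially, and it is preserved when $k$ increases. There are two kinds of move:

- If $I=[0,1]$, the move increases $F_1=-\nu^2$.
- If $I=\{0\}$, then $\nu^2\le\hat\nu^2+3h\le(k-3)h$ before the move. The move changes $\nu^2$ by at most $\sqrt5h$, so $\nu^2\le kh$ afterwards.

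This proves the claim.

Now let $c\in[\nu^2(\theta_0),1]$ and $k=\lfloor c/h\rfloor$. The claim gives $\nu^2(x_k)\le c$, and Proposition 2 gives the gradient condition. If $\hat\alpha_k=0$, the third condition is trivial. Otherwise $I=[0,1]$ when the pair was recorded, so

$$\nu^2(x_k)\ge\hat\nu^2-3h>(k-9)h>c-10h.$$

Since $10h\le\sqrt\epsilon$, the third condition holds. □

*Proof of Corollary 1.1.* Run the algorithm with accuracy $\epsilon'=\epsilon/(2(1+\bar\lambda)^2)$ and with $\beta=\epsilon'/(5\Lambda^2)$. Set $\theta_\lambda=\theta^P_{\lambda/(1+\lambda)}$. By Lemma 5(i), $\|\nabla_\theta F_\alpha\|^2\le5\Lambda^2$ everywhere. The expected supremum is therefore at most $(1+\bar\lambda)^2(\epsilon'+5\Lambda^2\beta)=\epsilon$. □

### A.5 Proof of the Lower Bound

In this section, primes denote derivatives in the original parameter $\theta\in\mathbb R$. Put $\Delta:=1/(400K)$ and $D:=\gamma\Delta$, so that $D\ge200\sqrt\epsilon$.

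**The MDPs.** The states are $\{-1,0,1\}$, the initial state is 0, and $R(s,a)=s$. An action is a triple $(i,y_1,y_2)\in\{1,\dots,K\}\times\{\pm1\}^2$. The family is indexed by $\sigma\in\{\pm1\}^K$. Whatever the current state, the law of the next state $s^+$ is determined by

$$\mathbb E[s^+]=\frac{y_1}8,\qquad\mathbb E[(s^+)^2]=\frac12-\frac{y_2}8+\sigma_i\Delta.$$

Each of the three states has probability at least $3/32$.

**The policies.** Define

$$\varphi(\theta):=\frac\gamma2-\frac\gamma{16}\cos(\Delta\theta)-\frac{\gamma^2}{256}\sin^2(\Delta\theta),\qquad c_i:=\varphi(0)+8Di.$$

The policy $\pi_\theta$ ignores the state. It draws the three components of the action independently, with

$$p_\theta(i)\propto\frac1{\cosh\big((\varphi(\theta)-c_i)/D\big)},\qquad\mathbb Ey_1=\tfrac12\sin(\Delta\theta),\qquad\mathbb Ey_2=\tfrac12\cos(\Delta\theta).$$

We check Assumption 1. Both $|\varphi'|$ and $|\varphi''|$ are at most $D/8$. Hence $g_i:=-\log\cosh((\varphi-c_i)/D)$ satisfies $|g_i'|\le1/8$ and $|g_i''|\le9/64$. It follows that

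$$|(\log p_\theta(i))'|=|g_i'-\mathbb E_{p_\theta}g'|\le\tfrac14,$$

$$|(\log p_\theta(i))''|=|g_i''-\mathbb E_{p_\theta}g''-\mathrm{Var}_{p_\theta}(g')|\le\tfrac{19}{64}.$$

Each of $y_1,y_2$ adds at most Δ to the first derivative of $\log\pi_\theta$, and at most $2\Delta^2$ to the second. So $C_\psi=L_\psi=1$ is valid.

Write $\bar\sigma(\theta):=\sum_ip_\theta(i)\sigma_i$, and note that $|\bar\sigma|\le1$ and $|\bar\sigma'|\le1/4$. The first reward is 0 and all later rewards have the same law. Therefore

$$J(\theta)=\frac\gamma{16}\sin(\Delta\theta),\qquad\nu^2(\theta)=\varphi(\theta)+D\bar\sigma(\theta),\qquad|(\nu^2)'|\le\frac D2.\tag{3}$$

In particular, every $c_i$ lies in $[\nu^2(0),1]$.

**Proposition 3.** *If $(\theta,\alpha)$ satisfies the three conditions of (B) for the budget $c_i$, then $c_i-\varphi(\theta)$ has sign $\sigma_i$.*

*Proof.* Feasibility and (3) give $\varphi(\theta)-\varphi(0)\le(8K+1)D\le9\gamma/400$. On the other hand, $\sin^2\le2(1-\cos)$ gives

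$$\varphi(\theta)-\varphi(0)\ge\frac{7\gamma}{128}\big(1-\cos(\Delta\theta)\big).$$

So $\cos(\Delta\theta)\ge1/2$, and thus $J'(\theta)\ge D/32$. The gradient condition now yields

$$\frac D{200}\ge\sqrt\epsilon\ge(1-\alpha)\frac D{32}-\alpha\frac D2\ge\frac D{32}-\alpha D.$$

This forces $\alpha\ge1/64$. By the third condition,

$$0\le c_i-\nu^2(\theta)\le64\sqrt\epsilon<D/2.\tag{4}$$

In particular, $|\varphi(\theta)-c_i|\le2D$. The unnormalized weight of $i$ in $p_\theta$ is then at least $1/\cosh2>1/4$. The other weights sum to at most $4\sum_{k\ge1}e^{2-8k}<1/12$. So $p_\theta(i)\ge3/4$, and $\sigma_i\bar\sigma(\theta)\ge1/2$.

Finally, $c_i-\varphi(\theta)=(c_i-\nu^2(\theta))+D\bar\sigma(\theta)$. By (4), the second term determines the sign. □

*Proof of Theorem 2.* We may assume that the expected number of samples is finite on every MDP of the family. A sample is a pull of a bandit arm indexed by the action. Since φ and the $c_i$ do not depend on σ, Proposition 3 turns the output into an estimate $\hat\sigma$ with $\mathbb P_\sigma(\hat\sigma=\sigma)\ge1-\beta$ for every σ.

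Let $\sigma^i$ be σ with coordinate $i$ flipped, and let $N_i$ count the samples whose action has first component $i$. The flip affects only these actions. It changes the probabilities of $-1,0,1$ by $\Delta,2\Delta,\Delta$ in absolute value. Hence, for each such action,

$$\mathrm{KL}\le\chi^2\le\tfrac{32}3\cdot6\Delta^2=64\Delta^2.$$

Lemma 2, applied to the event $\{\hat\sigma=\sigma\}$, gives

$$64\Delta^2\,\mathbb E_\sigma N_i\ge\tfrac34\log\frac1{\mathbb P_{\sigma^i}(\hat\sigma=\sigma)}-\log2.\tag{5}$$

We now average over σ and $i$. For fixed σ, the events $\{\hat\sigma=\sigma^i\}$ are disjoint errors. Reindexing the sum therefore gives

$$\frac1{K2^K}\sum_{\sigma,i}\mathbb P_{\sigma^i}(\hat\sigma=\sigma)=\frac1{K2^K}\sum_\sigma\sum_i\mathbb P_\sigma(\hat\sigma=\sigma^i)\le\frac\beta K.$$

By Jensen's inequality, the average of the right side of (5) is at least $\frac34\log(K/\beta)-\log2$. This is at least $\frac12\log(K/\beta)$, because $K/\beta\ge16$. So for some σ,

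$$\sum_i\mathbb E_\sigma N_i\ge\frac{K\log(K/\beta)}{128\Delta^2}\ge K^3\log(K/\beta).\qquad\square$$

### A.6 Proof of the Bound for All Smooth Criteria

*Proof of Theorem 3.* We bound the size of the search, then the error of the labels, and finally show that every criterion is served.

*Size of the search.* Because of the projection in (1), a root label has norm at most $\sqrt2$, and labels change by at most $h$ from parent to child. So all labels have norm at most 3, whatever the samples. A layer therefore has at most $(6n^2+1)^2\le49n^4$ nodes. By Lemma 3, the algorithm stops after at most $12000\,n^{3/2}$ rounds.

It thus estimates at most $588000\,n^{13/2}$ nodes, which is less than $n^9/2$ since $n\ge1024$. Proposition 1 gives $\mathbb P(\mathcal E)\ge1-\beta$ and an expected number of samples $\mathcal O(n^{7/2}\ell/(1-\gamma))$, as claimed. We work on $\mathcal E$, an event that does not depend on $U$.

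*Accuracy of the labels.* A root label is within $h$ of the true value of Φ. From a parent to a child, the error grows by at most $h^2$ from the error of $\hat G_v$, and by at most $h^2/2$ from the Taylor remainder of Φ. There are at most $n$ such steps, so every node satisfies

$$\|q_v-\Phi(x_v)\|\le3h.\tag{6}$$

Each $p\in\mathcal L$ is associated with one round, and is a label of that round's center. By (6), it lies within $4h$ of that round's root label.

*Every criterion is served.* Fix $U\in\mathcal U$. Smoothness gives

$$U(q')\ge U(q)+\langle\nabla U(q),q'-q\rangle-\tfrac12\|q'-q\|^2\qquad\text{for all }q,q'.\tag{7}$$

Suppose, for a contradiction, that $\|\hat G_v^\top\nabla U(q_v)\|>10h$ at every stored node. Let $p^*$ maximize $U$ over the final set $\mathcal L$, and consider its round. Let $U_j$ be the largest value of $U(q_v)$ in layer $j$ of this round. Then $U_0\ge U(p^*)-4h$.

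Let $v$ attain $U_j$, with $j<n$. The vector $\hat G_v^\top\nabla U(q_v)$ lies in the span of the at most two vectors $u_i$ chosen at $v$. So for some $i$ and some sign,

$$\langle\nabla U(q_v),\pm\hat G_vu_i\rangle>\frac{10h}{\sqrt2}>7h.$$

By (7), the label of the corresponding child has value at least $U_j+7h^2-h^2/2$. The child kept in the same square has a label within $\sqrt2h^2$ of it. Hence $U_{j+1}\ge U_j+5h^2$.

Summing over the $n$ layers gives $U_n\ge U(p^*)+h$. Let $q$ be a layer-$n$ label attaining $U_n$. For every $p\in\mathcal L$, (7) gives

$$\langle\nabla U(q),p-q\rangle\le U(p)-U(q)+\tfrac12\|p-q\|^2\le\tfrac12\|p-q\|^2-h.$$

So $q$ is exposed, with $w=\nabla U(q)$. This contradicts the termination of Algorithm 2.

The node $v$ returned for $U$ therefore satisfies $\|\hat G_v^\top\nabla U(q_v)\|\le10h$. Using $\mathcal E$ and (6),

$$\|\nabla\Phi(x_v)^\top\nabla U(\Phi(x_v))\|\le10h+h+3h\le16h.$$

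In the original coordinates, this gives $\|\nabla_\theta(U\circ\Phi)(\theta_U)\|^2\le\epsilon$. □
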